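# The number of sources and the hardness of finding equilibrium flows on planar networks in the Beckmann model and the stable dynamics model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much numerical methods for the Beckmann model and the stable dynamics model can gain from planarity and from a small number $S$ of sources. For every $S\ge2$, we encode any linear feasibility problem of size $Z$, with integer data and bounded variables, in a directed planar network with at most $S$ sources and $n=O(Z+Z^2/S^2)$ nodes. Thus $O(\sqrt Z)$ sources suffice for an encoding of linear size. For the stable dynamics model this size is optimal among encodings that represent the variables by equilibrium link flows. As a consequence, a method that solves either model on planar networks to accuracy $\varepsilon$ in time $S^{2-c}n\operatorname{polylog}(n/\varepsilon)$, with $c>0$, would solve such feasibility problems to high accuracy in subquadratic time. Unconditionally, for $2\le S\le\sqrt n$, some planar networks force treewidth $\Omega(S\sqrt n)$ in every linear formulation of the stable dynamics model that retains the link flows. If the number of sources is unrestricted, a grid strip with five rows suffices for the stable dynamics encoding, and estimating the optimal value within 50% already decides exact feasibility.

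## 1. Introduction

Gasnikov, Dvurechensky, Dorn and Maximov [1] analysed three methods for finding equilibrium flows in a sparse network with $n$ nodes and $S$ sources. For relative accuracy $\tilde\varepsilon$, their Table 1 gives time $KSn/\tilde\varepsilon$ for the Frank–Wolfe method and for coordinate descent, and $Kn/\tilde\varepsilon^2$ for randomized mirror descent. The factors $K$ depend on the method and the instance, and the authors note that they may be of order $n$. They point to two features of road networks that should help: the networks are nearly planar, and $S$ may be much smaller than $n$. We examine the limits of these two features taken together.

Without planarity, two sources already give the difficulty of general linear programming. This was shown by Itai [2] and, with nearly linear overhead, by Ding, Kyng and Zhang [3]. The universal three-way transportation problems of De Loera and Onn [4] can be read as flows through three hubs, which is again a nonplanar network. Průša and Werner [5] encode linear programs in a different planar problem, the relaxation of min-sum labelling, with a quadratic increase in size.

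On the algorithmic side, Dong, Goranci, Li, Sachdeva and Ye [6] solve planar flow problems with $S$ commodities to high accuracy in time $\tilde O(S^{5/2}n^{3/2})$, where $\tilde O$ hides logarithmic factors. Their method rests on separators. A planar separator has $O(\sqrt n)$ nodes, and each node carries $S$ conservation equations. All sources share one graph and one cost vector, so one might hope that far fewer than $S\sqrt n$ of these equations matter. We show that this hope fails throughout the range $2\le S\le\sqrt n$.

In Section 2 we allow many sources and encode a linear system in a strip of constant width. The encoding preserves the residual exactly. It gives hardness at fixed relative accuracy, and an example with exponentially large dual multipliers.

Section 3 contains the main construction. For bounded $S$ it has quadratic size, as one would expect from drawing a matrix as a crossbar. Its purpose is the saving of a factor $S^2$, obtained by letting one pair of lanes carry up to $S/2$ independent equations. We treat the stable dynamics model first and then the Beckmann model with BPR costs.

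In Section 4 we prove that this size is optimal. We also prove that the node–arc program, whose dual is the Dorn–Nesterov problem of [1], has optimal treewidth in the worst case. Section 5 compares the results with the estimates of [1]. Our statements about the running time of arbitrary methods are reductions, and hence conditional. The bounds on size, treewidth and multipliers are unconditional.

## 2. Encoding a linear system in the stable dynamics model on a corridor

Let $\Gamma=(V,E)$ be a directed graph with $E\subset V\times V$ and $n=|V|$. Each source–sink pair $w$ has a demand $d_w$, and $S$ is the number of distinct sources. A flow divides each demand among directed paths. We write $\Delta$ for the set of resulting link-flow vectors $f$, and $D$ for the total demand.

In the *stable dynamics model*, edge $e$ has a free-flow time $\bar t_e>0$ and a capacity $\bar f_e$. The equilibrium flows are the solutions of

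$$\Psi_*=\min\{\Psi(f)=\langle\bar t,f\rangle:\ f\in\Delta,\ f\le\bar f\}.\tag{1}$$

Let $T_w(t)$ be the shortest-path length for the pair $w$ under edge lengths $t$. The dual problem used in [1] is

$$\Upsilon_*=\min_{t\ge\bar t}\Big\{\Upsilon(t)=-\sum_w d_wT_w(t)+\langle\bar f,t-\bar t\rangle\Big\},$$

and $\Upsilon_*=-\Psi_*$ when (1) is feasible. Define the *overload* of a flow by

$$\omega(f)=\sum_e(f_e-\bar f_e)_+ .$$

An *$\varepsilon$-solution* of (1) is an $f\in\Delta$ with $\omega(f)\le\varepsilon$ and $\Psi(f)\le\Psi_*+\varepsilon$. In our constructions, an edge whose capacity is not specified has capacity $D+1$, so it is never overloaded.

In the *Beckmann model* one minimizes $\Psi(f)=\sum_e\int_0^{f_e}\tau_e(s)\,ds$ over $\Delta$. An $\varepsilon$-solution is a flow within $\varepsilon$ of the minimum.

For an $m\times p$ zero–one matrix $B$ with $Z$ ones, put

$$P(B)=\{z\in[0,1]^p:\ Bz=\mathbf 1\}.$$

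Call $B$ *reduced* if each row has two or three ones and each column has between one and three. Every integer linear system over a box can be put in this form, with $Z$ proportional to the number of nonzeros times their bit length (Theorem 6 in the Appendix). We take $Z$ as the size of the problem.

A *corridor* is a network whose underlying graph is a subgraph of a square grid with five rows.

**Theorem 1.** *Let $B$ have at least one 1 in each column and at least two in each row. In time $O(Z)$ one can build an acyclic corridor of maximum degree 3 with $O(Z)$ nodes, $O(Z)$ unit demands, positive integer capacities, and distinguished edges $e_1,\dots,e_p$, such that the following holds. For every $f\in\Delta$, the vector $z=(f_{e_1},\dots,f_{e_p})$ lies in $[0,1]^p$ and satisfies*

$$\|Bz-\mathbf 1\|_1\le\omega(f).$$

*Every $z\in[0,1]^p$ arises from a flow for which equality holds.*

**Proof.** Number the grid rows $-2,\dots,2$. Rows $\pm2$ are two highways directed to the right.

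A column $j$ of $B$ with $k$ ones receives a block with local horizontal coordinates $0,\dots,2k+1$. One unit of demand goes from $(0,0)$ to $(2k+1,0)$, and these nodes are joined by two rails

$$(0,0)\to(0,\pm1)\to(1,\pm1)\to\dots\to(2k+1,\pm1)\to(2k+1,0).$$

For the $r$-th one of this column, put a source at $(2r-1,0)$ with edges to $(2r-1,\pm1)$. Give the two rail edges $(2r-1,\pm1)\to(2r,\pm1)$ capacity 1, and add exits $(2r,\pm1)\to(2r,\pm2)$.

To the right of all blocks, give each row $i$ of $B$ its own sink $(x,0)$, with ramps $(x,\pm2)\to(x,\pm1)\to(x,0)$. If the row has $k_i$ ones, the last edge of the upper ramp has capacity 1 and the last edge of the lower ramp has capacity $k_i-1$. The source of each entry $B_{ij}=1$ sends one unit to the sink of row $i$.

Every node in grid row 0 has only outgoing or only incoming edges. Hence no path passes from the upper half to the lower half or back. The highways lead only to the row sinks, so the demand of a column stays on its rails.

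Let $e_j$ be the first edge of the lower rail of column $j$, and put $z_j=f_{e_j}$. Let $z_{ij}$ be the amount that the source of entry $(i,j)$ sends upwards. The two unit-capacity edges of this entry carry at least $1-z_j+z_{ij}$ and $z_j+1-z_{ij}$. The ramps of row $i$ carry $\sum_jz_{ij}$ and $k_i-\sum_jz_{ij}$. Therefore

$$\omega(f)\ge\sum_{B_{ij}=1}|z_{ij}-z_j|+\sum_i\Big|\sum_{j:B_{ij}=1}z_{ij}-1\Big|\ge\|Bz-\mathbf 1\|_1 .$$

Given $z$, take $z_{ij}=z_j$ and let the flow of every entry use the first exit it meets. Both inequalities then become equalities. □

Thus minimizing the overload on a corridor includes the problem $\min_{z\in[0,1]^p}\|Bz-\mathbf 1\|_1$ with no loss of accuracy. When the capacities are enforced exactly, even a rough estimate of $\Psi_*$ is hard to obtain. For general linear programs, hardness of rough approximation goes back to Serna [9].

**Theorem 2.**

*(a) Let $B$ have no zero row or column. In time $O(Z)$ one can build a feasible instance of (1) on a corridor, with $O(Z)$ nodes and integer data of size $O(Z^2)$, and a number $C$, such that $\Psi_*\le C$ if $P(B)\neq\emptyset$ and $4C\le\Psi_*\le5C$ otherwise. Hence an estimate of $\Psi_*$ with relative error $1/2$ decides whether $P(B)$ is empty.*

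*(b) There are such instances, with arbitrarily large $n$, in which every $t\ge\bar t$ with $\Upsilon(t)-\Upsilon_*\le\Psi_*/2$ satisfies $\|t-\bar t\|_\infty\ge2^{\Omega(n)}\Psi_*$.*

**Proof.** (a) Apply Theorem 1 to the system $Bz+y\mathbf 1=\mathbf 1$, which has one additional variable $y$. The point $z=0$, $y=1$ solves it, so the network has a feasible flow. If $P(B)\ne\emptyset$, there is a solution with $y=0$. Conversely, a solution with $y<1$ gives $z/(1-y)\in P(B)$; its coordinates are at most 1 because $B$ has no zero column.

Put $C=Dn$. Give the edge representing $y$ the time $1+4C$, and all other edges the time 1. Then $\Psi(f)=4Cy+\sum_ef_e$ with $0\le\sum_ef_e\le C$, which proves (a).

(b) We use the usual halving chain (compare [3, Section 1.1]):

$$u_k+u_k'=1,\quad u_k'+u_k''=1\quad(0\le k\le L),$$
$$u_k+u_k''+u_{k-1}'=1\quad(1\le k\le L),\qquad u_0=1,\qquad u_L'=1 .$$

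Here $n=\Theta(L)$. The equations other than the last force $u_k=2^{-k}$. So the system is infeasible, but some point has residual $2^{-L}$. By Theorem 1 there is an $f\in\Delta$ with $y=0$, $\omega(f)=2^{-L}$ and $\Psi(f)\le C$. For $t$ as in the statement,

$$2C\le\frac{\Psi_*}{2}\le-\Upsilon(t)\le\langle\bar t,f\rangle+\langle t-\bar t,f-\bar f\rangle\le C+2^{-L}\|t-\bar t\|_\infty .$$

Hence $\|t-\bar t\|_\infty\ge2^LC\ge2^L\Psi_*/5$. □

**Remark 1.** In (b), the radius $R$ that enters the mirror descent estimate of [1] is exponentially large, so the corresponding factor $K$ has no polynomial bound in $n$. The method itself is also slow. Let $M$ bound the norms of the subgradients. Then $M\ge1$, because of the edges of capacity $D+1$. With step sizes at most $\varepsilon/M^2$, as in the constant-step variant of [1], each iteration moves $t$ by at most $\varepsilon$. Starting from $\bar t$ with $\varepsilon\le\Psi_*/2$, no iterate or average of iterates is $\varepsilon$-optimal before iteration $2^{\Omega(n)}$.

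## 3. Encoding a linear system with few sources in the stable dynamics model and the Beckmann model

The corridor has a separate source for every nonzero entry. We now turn to the case $S\ll n$ considered in Section 4 of [1].

**Theorem 3.** *Let $B$ be reduced and let $S\ge2$. There is an instance of (1) on a planar acyclic network of maximum degree 4, with at most $S$ sources and*

$$n=O\!\left(Z+Z^2/S^2\right)$$

*nodes, which can be built in expected time $O(Z+Z^2/S^2)$. It has at most $3Z$ unit demands, positive integer data bounded by a polynomial in $Z$, and distinguished edges $e_1,\dots,e_p$. Put $C_0=\sum_wT_w(\bar t)$ and $z_j(f)=\min\{1,f_{e_j}\}$. Then every $f\in\Delta$ satisfies*

$$\|Bz(f)-\mathbf 1\|_1\le4\,\omega(f)+29Z\big(\langle\bar t,f\rangle-C_0\big).\tag{2}$$

*If $P(B)\neq\emptyset$, then $\Psi_*=C_0$, and the vectors $(f_{e_1},\dots,f_{e_p})$ given by the equilibrium flows form exactly $P(B)$.*

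The idea is as follows. Suppose that several sinks of one source lie between two parallel lanes, and each can be reached from either lane. Fixing the amount that this source puts on the second lane imposes one linear equation on the choices of its sinks. Different sources can use the same two lanes for different equations. Capacities will fix the amounts, and free-flow times will stop traffic from turning where the lanes cross.

**Proof.** Put $q=\min\{\lfloor S/2\rfloor,\lfloor\sqrt Z\rfloor\}$.

*Step 1: grouping rows and columns.* We divide the rows into $b_1$ groups and the columns into $b_2$ groups, each of size at most $q$, so that every resulting block of $B$ contains at most one 1.

Take $b_2=2(\lfloor p/q\rfloor+6)$ and place the columns one at a time. Avoid full groups, and avoid groups containing a column that shares a row with the current column. At most $\lfloor p/q\rfloor+6$ groups are excluded.

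Next take $b_1=2(\lfloor m/q\rfloor+9q)$ and place the rows. The current row has ones in at most three column groups, and these groups contain at most $9q$ ones in all. Avoid full groups, and avoid the groups of the previously placed rows that contain those ones. At most $\lfloor m/q\rfloor+9q$ groups are excluded.

In both stages at least half of the groups are admissible. Random trials, with a table of occupied blocks, therefore take expected time $O(Z+b_1b_2)$. Since $q\le Z/q$, both $b_1$ and $b_2$ are $O(Z/q)$. Within each group, give the members distinct numbers from $\{1,\dots,q\}$.

*Step 2: lanes and feeders.* Use coordinates $(x,y)$ with the $y$-axis pointing down. For $1\le\alpha\le b_1$, *horizontal strip* $\alpha$ is the region $10\alpha\le y\le10\alpha+4$. Its *first lane* lies on $y=10\alpha$ and its *second lane* on $y=10\alpha+4$. Both run to the right, from $x=-q$ to $x=20b_2+10$. The part of the first lane from $x=-1$ to $x=0$ is the *entrance edge* of the strip.

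For $c=1,\dots,q$, *feeder* $c$ runs down the line $x=c-q-1$ from $y=10$ to $y=10b_1+4$. Its upper end is the source $s_c$.

Exchanging the axes, define $2b_2$ *vertical strips* $10\beta\le x\le10\beta+4$. Their lanes run down from $y=-q$ to $y=10b_1+10$ and have entrance edges in the same way. Their feeders run to the right along $y=c-q-1$, from the source $s'_c$ at $x=10$ to $x=20b_2+4$. There are $2q\le S$ sources in all.

*Step 3: spurs.* A *spur* in horizontal strip $\alpha$, across the consecutive vertical strips $\beta,\dots,\beta'$, consists of two directed polygonal lines. They are its *first* and *second track*:

$$(10\beta-3,\,10\alpha)\to(10\beta-1,\,10\alpha+1)\to(10\beta'+5,\,10\alpha+1)\to(10\beta'+7,\,10\alpha+2),$$

$$(10\beta-3,\,10\alpha+4)\to(10\beta-1,\,10\alpha+3)\to(10\beta'+5,\,10\alpha+3)\to(10\beta'+7,\,10\alpha+2).$$

Their common end is a sink, which demands one unit from one source. Spurs in vertical strips are defined by exchanging the axes. The spurs are organized into *wires*. A wire consists of two or three spurs that lie in one strip and have the same source.

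- **Row wires.** Let row $i$ have number $c$ in group $\alpha$. Its wire lies in horizontal strip $\alpha$ and has source $s_c$. For each $B_{ij}=1$, with $j$ in column group $\kappa$, it has a spur $H_{ij}$ across the vertical strips $2\kappa-1$ and $2\kappa$.
- **Column wires.** Let column $j$ have number $c$ in group $\kappa$, with ones in rows $i_1,\dots,i_k$. For each $r=1,\dots,k-1$ there is a wire in vertical strip $2\kappa-2+r$ with source $s'_c$. It has a spur $V^+_{jr}$ across the horizontal strip of row $i_r$, and a spur $V^-_{jr}$ across the horizontal strip of row $i_{r+1}$.

Each source has at most one wire in any strip. By Step 1, different spurs in one strip are disjoint, and a horizontal spur meets a vertical spur only if both belong to the same entry of $B$. The slanted parts of a spur lie outside all strips of the other direction.

Make every endpoint, bend and intersection a node, including the ends of the entrance edges. The result is a plane graph of maximum degree 4. Its number of nodes is

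$$O\big(b_1b_2+q(b_1+b_2)+Z\big)=O(Z^2/q^2)=O(Z+Z^2/S^2).$$

It is acyclic, since $x+y$ increases along every edge.

*Step 4: capacities.* To *tie* two crossing tracks, split their crossing node into two nodes joined by an edge of capacity 1. Both incoming edges enter the tail of the new edge, and both outgoing edges leave its head. The two incoming edges are adjacent in the rotation at the crossing, so planarity is preserved. The graph also remains acyclic. We assign both new nodes the coordinates of the crossing.

For every column wire $(j,r)$, make the following ties:

- the first track of $V^+_{jr}$ with the second track of $H_{i_rj}$, and the second with the first;
- the first track of $V^-_{jr}$ with the first track of $H_{i_{r+1}j}$, and the second with the second.

The two tracks of any spur then contain equally many ties, and at most two each.

Consider a wire $g$ with $k_g$ spurs. The feeder of its source has one edge between the two lanes of its strip. Give this edge the capacity 1 plus the total demand of that source in all later strips. In every strip that contains a wire, give the entrance edge the capacity $\sum_g(k_g-1)$, where the sum runs over the wires of the strip.

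Call the edges that received capacities in this step *critical*. There are $4(Z-p)$ ties and $m+Z-p\le3Z/2$ wires, so at most $7Z$ edges are critical. The total demand is $D=Z+2(Z-p)\le3Z$. Let $e_j$ be the first edge of the second track of $H_{i_1j}$.

*Step 5: free-flow times.* Put $\Lambda=4q(b_1+b_2)$, and let $(\delta x,\delta y)$ denote the displacement of an edge. Assign times as follows:

- a lane or track edge of a horizontal strip has time $\Lambda\,\delta x$;
- a lane or track edge of a vertical strip has time $\Lambda\,\delta y$;
- an edge of feeder $c$, in either family, has time $c$;
- a tie has time 1.

In every spur with source $s_c$ or $s'_c$, add $c$ to the time of the first edge of the first track. Forcing a turn in a grid by weights that grow from line to line is a device known from planar distance lower bounds; see [10].

Each source–sink pair has two *regular* paths. Such a path follows the feeder of its source to one of the two lanes of the required strip, follows that lane, and then takes the corresponding track. We claim that the two regular paths have equal length and that every other path is longer by at least 1.

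Consider $s_c$ and one of its sinks in horizontal strip $\alpha$. Let $X$ be the difference of their $x$-coordinates, and let $a\le2$ be the number of ties on either track. The two regular paths use $2\alpha-2$ and $2\alpha-1$ feeder edges. Because of the added $c$, both have length

$$\Lambda X+c(2\alpha-1)+a.\tag{3}$$

A path from $s_c$ stays in the half-plane $y\ge10$, so it cannot use the feeders of the vertical strips. Every other edge has time at least $\Lambda\,\delta x$. A lane or track edge of a vertical strip has $\delta y\ge|\delta x|+1$, so its time is at least $\Lambda\,\delta x+\Lambda$. A path containing such an edge has length at least $\Lambda X+\Lambda$. This exceeds (3) by at least 1.

Now take a path without such edges. It moves right and down through the feeders, leaves them on a lane of strip $\alpha$, and follows one track to the sink. It uses as many feeder edges as the regular path with the same track, and all of them lie on feeders numbered at least $c$. If all lie on feeder $c$, the path is regular. Otherwise it is longer than (3) by at least 1.

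The argument for $s'_c$ is symmetric, and the claim follows. Consequently, in any path decomposition of $f\in\Delta$, the total flow $\theta$ on irregular paths satisfies

$$0\le\theta\le\langle\bar t,f\rangle-C_0 .\tag{4}$$

*Step 6: flows on regular paths.* Suppose that only regular paths are used. Let $z_{ij}$ and $v^\pm_{jr}$ be the amounts routed on the second tracks of $H_{ij}$ and $V^\pm_{jr}$. For a wire $g$, let $1+\eta_g$ be the sum of these amounts over its spurs.

The critical feeder edge of $g$ has overload $(\eta_g)_+$. The entrance edge of a strip has overload $(-\sum_g\eta_g)_+$, with the sum over the wires of that strip. In each strip,

$$\sum_g|\eta_g|=2\sum_g(\eta_g)_+-\sum_g\eta_g .$$

Summing over all strips gives $\sum_g|\eta_g|\le2\omega_1$, where $\omega_1$ is the total overload of the feeder and entrance edges.

The two ties of $V^+_{jr}$ carry $1\pm(v^+_{jr}-z_{i_rj})$. The two ties of $V^-_{jr}$ carry $1\pm(v^-_{jr}+z_{i_{r+1}j}-1)$. For the column wire $g=(j,r)$ we have $\eta_g=v^+_{jr}+v^-_{jr}-1$, and hence

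$$|z_{i_rj}-z_{i_{r+1}j}|\le|\eta_g|+|v^+_{jr}-z_{i_rj}|+|v^-_{jr}+z_{i_{r+1}j}-1| .$$

Summed over all column wires, the last two terms give the total overload $\omega_2$ of the ties.

We have $z_j(f)=z_{i_1j}$, and column $j$ has at most two further entries. For the wire $g$ of row $i$, we have $\eta_g=\sum_jz_{ij}-1$. Therefore

$$\|Bz(f)-\mathbf 1\|_1\le\sum_{\text{row wires}}|\eta_g|+2\sum_{j,r}|z_{i_rj}-z_{i_{r+1}j}|\le4\omega_1+2\omega_2\le4\omega(f).\tag{5}$$

*Step 7: arbitrary flows.* Move all irregular flow to regular paths of the same pairs. Each link flow changes by at most $\theta$. The overload therefore grows by at most $7Z\theta$, and $Bz(f)$ changes by at most $Z\theta$ in the $\ell_1$ norm. Together with (4) and (5), this gives (2).

Finally, let $z\in P(B)$. Route all demand on regular paths with $z_{ij}=z_j$, $v^+_{jr}=z_j$ and $v^-_{jr}=1-z_j$. This flow has cost $C_0$, has $f_{e_j}=z_j$, and fills every critical edge exactly to capacity. By (4) it is optimal, so $\Psi_*=C_0$. Conversely, every equilibrium flow then has $\theta=0$ and $\omega=0$, so its values on $e_1,\dots,e_p$ lie in $P(B)$ by (5). □

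The critical edges carry the same loads for all $z\in P(B)$. This allows us to replace their capacities by congestion costs.

**Theorem 4.** *Fix a rational $\gamma>0$ and a number $0<\mu\le1$. Let $B$ be reduced with $P(B)\ne\emptyset$, and let $0<\varepsilon\le1$. The network of Theorem 3 can be given BPR costs*

$$\tau_e(s)=t^0_e\big(1+\gamma(s/u_e)^{1/\mu}\big),$$

*with positive rational $t_e^0,u_e$ of $O(\log(Z/\varepsilon))$ bits, such that every $\varepsilon$-solution $f$ of the Beckmann model satisfies $\|Bz(f)-\mathbf 1\|_1=O(Z\sqrt\varepsilon)$.*

**Proof.** On critical edges take $t_e^0=\bar t_e/(1+\gamma)$ and $u_e=\bar f_e$. On the other edges take $t^0_e=\bar t_e$ and $u_e=U$, where

$$U=\Big\lceil\max\Big\{D,\ \gamma D^2\varepsilon^{-1}\sum_e\bar t_e\Big\}\Big\rceil .$$

Let $\Psi_0$ be the objective obtained by replacing the cost of each noncritical edge by the constant $\bar t_e$. Since $f_e\le D\le U$ and $1/\mu\ge1$, we have $\Psi_0\le\Psi\le\Psi_0+\varepsilon$ on $\Delta$. Hence $f$ minimizes $\Psi_0$ to within $2\varepsilon$.

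Up to an additive constant, $\Psi_0(f)$ equals

$$\big(\langle\bar t,f\rangle-C_0\big)+\sum_{e\text{ critical}}\int_{\bar f_e}^{f_e}\big(\tau_e(s)-\bar t_e\big)\,ds.\tag{6}$$

For $r\ge0$, the number $r^{1/\mu}-1$ has the same sign as $r-1$ and at least the same absolute value. Since $\bar t_e\ge1$, the integral for $e$ is at least

$$\frac{\gamma}{1+\gamma}\cdot\frac{(f_e-\bar f_e)^2}{2\bar f_e}.$$

Thus every term of (6) is nonnegative. All terms vanish at the flow built in Step 7, so their sum at $f$ is at most $2\varepsilon$.

The critical capacities sum to at most $7ZD\le21Z^2$. The Cauchy–Schwarz inequality therefore gives $\omega(f)=O(Z\sqrt\varepsilon)$. Now apply (2). □

**Corollary.** *Consider either feasible instances of the stable dynamics model or the Beckmann model with fixed $\gamma,\mu$ as above. Suppose that a method finds $\varepsilon$-solutions on planar networks with at most $S$ sources, at most $n$ nodes and data of $O(\log(n/\varepsilon))$ bits in time $\mathcal T(S,n)\operatorname{polylog}(n/\varepsilon)$, where $\mathcal T(S,n)\ge n$. Then, for every $S\ge2$, every reduced $B$ with $P(B)\neq\emptyset$ and every $0<\delta\le1$, a point $z\in[0,1]^p$ with $\|Bz-\mathbf 1\|_1\le\delta$ can be found in expected time*

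$$\mathcal T\big(S,\,O(Z+Z^2/S^2)\big)\operatorname{polylog}(Z/\delta).$$

Indeed, take $\varepsilon=\delta/(33Z)$ in Theorem 3, or take $\varepsilon$ to be a small constant times $\delta^2/Z^2$ in Theorem 4.

In particular, $\mathcal T(S,n)=S^{2-c}n$ with $0<c\le2$ and $S\approx\sqrt Z$ would give time $\tilde O(Z^{2-c/2})$. For systems with $\Theta(Z)$ variables and equations, general solvers take time about $Z^{2.37}$ [8], and we know of no subquadratic one.

**Remark 2.** For $S=1$, problem (1) is a minimum cost flow problem. On planar graphs with polynomially bounded integer data it is solvable in nearly linear time [7].

## 4. Lower bounds on the size of the encoding and on the treewidth of the stable dynamics model

Consider a linear program with equality constraints and, possibly, lower and upper bounds on individual variables. Form a graph whose vertices are the equations, with two equations adjacent when they share a variable. The *width* of the program is the treewidth of this graph. This is the quantity that governs the separator methods of [6].

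A *linear formulation* of (1) is such a program whose variables include the link flows, and whose optimal set projects onto the set of equilibrium flows. Any auxiliary variables are allowed.

The *node–arc formulation* has variables $f_e^s\ge0$ and $0\le f_e\le\bar f_e$. It has a conservation equation for each source $s$ and each node, and the equations $f_e=\sum_sf_e^s$. Its dual is the Dorn–Nesterov problem [1, Theorem 5].

If $\Gamma$ has treewidth $k\ge1$, this formulation has width at most $S(k+1)$. To see this, replace each node in each bag by its $S$ equations. Then, for each edge, attach a bag containing the equation of that edge and the $2S$ equations of its ends. Planar graphs have treewidth $O(\sqrt n)$, by the separator theorem [11]. So on planar networks the width is $O(S\sqrt n)$.

**Theorem 5.**

*(a) There are reduced matrices $B$ with arbitrarily large $Z$ that have the following property. If the equilibrium flows of a planar instance of (1) with $S$ sources, restricted to some $p$ edges, form exactly $P(B)$, then $n=\Omega(Z+Z^2/S^2)$.*

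*(b) For all sufficiently large $n$ and all $2\le S\le\sqrt n$, there is a planar instance of (1) with at most $S$ sources and $O(n)$ nodes for which every linear formulation has width $\Omega(S\sqrt n)$.*

**Proof.** There is a constant $h>0$ such that, for every large even $\nu$, some 3-regular graph $G$ on $\nu$ vertices has at least $h|U|$ edges leaving every vertex set $U$ with $|U|\le\nu/2$ [12]. Let $B$ be the matrix of the system

$$z_u+z_v+z_{uv}=1,\qquad uv\in E(G).\tag{7}$$

It is reduced, with $Z=9\nu/2$ and $p=5\nu/2$. The point with all coordinates $1/3$ lies in $P(B)$, so the direction space of the affine hull of $P(B)$ is $\ker B$. The $\nu$ vertex coordinates are linearly independent functionals on this space.

We claim that if $P(B)$ is a coordinate projection of the optimal set of a linear program of width $k$, then

$$k+1\ge h\nu/9.\tag{8}$$

The argument is a version of the cut-set bound for codes on graphs [13].

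Let $Q$ be the matrix of the equations of the program. The optimal set is a face of the feasible set, so its direction space is

$$\mathcal L=\{y:\ Qy=0,\ y_j=0\text{ for }j\in J\},$$

where $J$ is the set of variables that are constant on this face. The space $\mathcal L$ projects onto $\ker B$.

Take a tree decomposition of width $k$. The equations containing a given variable form a clique, and so lie together in some bag. For each variable, attach a copy of such a bag as a leaf. By duplicating bags, make all degrees of the tree at most 3. Some edge of the tree then has at least $\nu/3$ of the leaves of the vertex variables $z_u$ on each side.

This edge divides all variables into two sets $Y_1$ and $Y_2$. An equation that involves both sets belongs to the bags at both ends of the edge. Hence there are at most $k+1$ such equations.

Write $y=y^1+y^2$, with $y^1$ supported on $Y_1$ and $y^2$ on $Y_2$, and put

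$$\mathcal L_0=\{y\in\mathcal L:\ Qy^1=0\}.$$

For an equation that involves only one of the two sets, the added condition holds automatically. So $\mathcal L_0$ has codimension at most $k+1$ in $\mathcal L$. For $y\in\mathcal L_0$, both $y^1$ and $y^2$ lie in $\mathcal L$, and therefore both satisfy the homogeneous version of (7).

At least $h\nu/3$ edges $uv$ of $G$ have $z_u\in Y_1$ and $z_v\in Y_2$. Take one of them. If $z_{uv}\in Y_1$, then the homogeneous equation applied to $y^2$ shows that $z_v$ vanishes on $\mathcal L_0$. If $z_{uv}\in Y_2$, the same equation applied to $y^1$ shows that $z_u$ vanishes on $\mathcal L_0$.

Each vertex of $G$ lies on three edges, so at least $h\nu/9$ distinct vertex coordinates vanish on $\mathcal L_0$. They are linearly independent on $\mathcal L$. This proves (8).

For (a), apply (8) to the node–arc formulation. This gives $S\sqrt n=\Omega(Z)$. Moreover, the network has at least $p=\Omega(Z)$ edges, so planarity gives $n=\Omega(Z)$.

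For (b), choose $\nu=\Theta(S\sqrt n)$ and apply Theorem 3 to (7). The network has $O(S\sqrt n+n)=O(n)$ nodes. The optimal set of each of its linear formulations projects onto $P(B)$, so (8) applies. □

## 5. Conclusion

For $2\le S\le\sqrt n$, planar networks with $n$ nodes and $S$ sources can represent all solvable reduced systems up to size of order $S\sqrt n$. For representations by equilibrium link flows in the stable dynamics model, this order is the largest possible. In particular, once $S$ reaches $\sqrt n$, planar equilibrium problems contain general sparse linear feasibility problems with only a constant factor increase in size.

Table 1 shows what running times of the kinds considered in [1] would imply for a system of size $Z$. Logarithmic factors, including those in $1/\varepsilon$, are omitted.

| Networks and model | Task | Assumed time | Consequence for the system |
|---|---|---|---|
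| Planar, $2\le S\le\sqrt Z$; either model | $\varepsilon$-solution | $KSn$ | High-accuracy solution in time $KZ^2/S$ |
| Planar, $S\approx\sqrt n$; either model | $\varepsilon$-solution | $Sn$ | High-accuracy solution in time $Z^{3/2}$ |
| Corridor, $S=O(n)$; stable dynamics | $\Psi_*$ within 50% | $Kn$ | Exact feasibility in time $KZ$ |
| Corridor, $S=O(n)$; stable dynamics | $\Psi_*$ within 50% | $KSn$ | Exact feasibility in time $KZ^2$ |

**Table 1**

These results have limits that matter in practice. The reduction with few sources concerns high accuracy. The hardness at fixed relative accuracy uses many sources and exact capacities. Neither result excludes fast methods that tolerate errors of a few percent in both cost and load, and neither determines the best exponent of $1/\tilde\varepsilon$ for such methods. A gap also remains between the conditional barrier $S^2n$ and the upper bound $\tilde O(S^{5/2}n^{3/2})$ of [6].

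## Appendix

Reductions of linear systems to elementary equations are well known [2–5]. We prove the version used above, including its error bound. A linear program with bounded variables leads to systems of the following kind by scaling, adding slack variables, and bisection on the objective.

**Theorem 6.** *Let $Az=g$ be an integer system with $k$ nonzero entries in $(A,g)$, all of absolute value less than $2^L$, where $A$ has no zero row or column. In time $O(kL)$ one can construct a reduced matrix $B$ with $Z=O(kL)$, whose variables include $z$, such that $P(B)$ projects onto $\{z:\ Az=g,\ 0\le z\le\mathbf 1\}$. If a point $\xi$ of the unit cube satisfies $\|B\xi-\mathbf 1\|_1\le\rho$, then its projection $z$ satisfies*

$$\|Az-g\|_\infty=O\big(k\,2^L(L+\log k)\,\rho\big).$$

**Proof.** We use the following constructions, each with fresh variables.

- The complement $u'$ and a copy $u''$ of a variable $u$ are given by $u+u'=1$ and $u'+u''=1$.
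- For a new variable $o$, the further equation $o+o'+o''=1$ forces $o=0$ and $o'=1$.
- For a new variable $a$, the equation $a+a''+u'=1$ forces $a=u/2$.
- If $a_1=u/2$ and $a_2=v/2$, the equation $a_1+a_2+w'=1$ forces $w=(u+v)/2$.

Rewrite each equation of $Az=g$ so that both sides are sums of terms $\lambda u$. Here $0<\lambda<2^L$ is an integer, and $u$ is a variable or the constant 1.

To compute $\lambda u/2^L$, start from 0 and read the $L$ bits of $\lambda$ from the lowest. Average the current value with $u$ when the bit is 1, and with 0 when the bit is 0.

Pad both sides with zeros to $2^r$ terms each, with $r$ minimal. Combine each side by a binary tree of averages. Equate the two results $w_1,w_2$ by $w_1+w_2'=1$. In total this takes $O(kL)$ equations. For $z$ in the unit cube, all intermediate values lie in $[0,1]$.

If a variable occurs in more than three equations, replace it by a chain of copies, one for each occurrence. Each copy then occurs in its own equation and in at most two equations of the chain. The matrix is now reduced, and its solutions project as claimed.

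Suppose that the residual is at most $\rho$. Every copy in a chain is within $\rho$ of the first copy. So every constant and every averaging operation is correct to within $O(\rho)$. Averaging does not increase the largest error of its inputs, and the depth of the computation is $L+r$. Hence the two sides of an original equation, divided by $2^{L+r}$, differ by $O((L+r)\rho)$. Since $2^r\le2k$, the bound follows. □
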